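# Radial and one-sided solvability criteria for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Balaj, Castellani and Giuli proved an existence theorem for equilibrium problems based on the finite solvability property, which asks certain sublevel sets of the bifunction to have a common point. We show that a common transversal segment, issuing from the point under test, is enough. Their closedness assumption in the second variable can be removed, and on a section of dimension $n$ only $n+1$ sets need to be tested at a time, a number which is optimal for $n\ge2$. These facts follow from one theorem, which also contains the Ky Fan inequality. A second theorem concerns bifunctions on a compact convex set which vanish on the diagonal, are continuous along segments in the first variable, and are continuous and pseudoaffine in the second one. For them a one-sided condition, implied by finite solvability and also by quasimonotonicity, guarantees a solution by itself. In particular, a variational inequality on a weakly compact convex set is solvable whenever its operator is single-valued, hemicontinuous and has the finite solvability property.

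**Keywords** Equilibrium problem · Finite solvability property · Variational inequality · Generalized monotonicity

## 1 Introduction

Most existence results for equilibrium problems descend from one of two arguments. The first is due to Fan (1972) and combines upper semicontinuity of the bifunction in one variable with quasiconvexity in the other. The second uses generalized monotonicity to solve the dual, or Minty, problem, globally or locally; see Bianchi and Pini (2001), Aussel and Hadjisavvas (2004) and Castellani and Giuli (2013). Cotrina and Svensson (2021) derived the global version of this argument from a finite intersection property.

Balaj et al. (2023), quoted below as BCG, weakened that property to finite solvability. Their main result, Theorem 3, needs four further assumptions and does not contain Fan's theorem. They proposed the use of finite solvability for variational inequalities as an open topic. We improve their result in two directions.

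The first improvement (Theorem 3 below) replaces a common point of sublevel sets by a segment which meets all of them. It contains Theorems 3, 5 and 6 of BCG as well as Fan's theorem. It removes one assumption from their main result and limits the number of inequalities to be tested to the dimension of the section plus one. It also shows that their Theorem 5 holds without local convexity.

The second improvement (Theorem 6) concerns a narrower class: bifunctions which vanish on the diagonal, are continuous along segments in the first variable, and are continuous and pseudoaffine in the second one. On a compact convex set, finite solvability then suffices by itself. It can even be replaced, point by point, by a similar condition on the opposite side of the zero level, which every quasimonotone bifunction satisfies. This class includes the variational inequalities with a single-valued hemicontinuous operator on a weakly compact convex set, and so we answer the question of BCG in that setting.

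Section 2 fixes the notation and recalls the result of BCG. Section 3 contains the two existence theorems, with examples showing their scope and their limits. Variational inequalities are treated in Section 4.

## 2 Preliminaries

Throughout, $X$ is a nonempty convex subset of a real Hausdorff topological vector space and $f:X\times X\to\mathbb R$. We study the problem

$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge 0\quad \forall y\in X. \tag{EP}$$

For $x,y\in X$ and $D\subseteq X$ we put

$$P(x)=\{y\in X: f(x,y)<0\},\qquad N(x)=\{y\in X: f(x,y)>0\},\qquad M(x)=X\setminus N(x),$$

$$S(y)=\{x\in X: f(x,y)\ge0\},\qquad S(D)=\bigcap_{y\in D}S(y).$$

Thus $x$ solves (EP) exactly when $P(x)=\emptyset$.

We call a set $B\subseteq X$ *consistent* if for every finite $A\subseteq B$ some $z\in X$ satisfies $f(a,z)\le0$ for all $a\in A$. A *Minty point* of $B$ is a point $z\in X$ with $f(a,z)\le 0$ for all $a\in B$. If $X$ is compact and the values of $M$ are closed, every consistent set has a Minty point.

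In these terms, the finite intersection property of Cotrina and Svensson (2021) says that $X$ is consistent. The *finite solvability property* of BCG says that every $P(x)$ is consistent. It holds on a subset $D$ if it holds for the restriction of $f$ to $D\times D$. The bifunction is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$, that is, if each $x$ is a Minty point of $N(x)$. Finally, $-f$ is *pseudomonotone* if $f(x,y)<0$ implies $f(y,x)>0$.

A *section* is a nonempty intersection of $X$ with a finite dimensional subspace, and a set is *finitely closed* if its intersection with every such subspace is closed. Theorem 3 of BCG states that (EP) has a solution when $X$ is compact and the following conditions hold:

- (B1) every $S(y)$ is finitely closed;
- (B2) every $M(x)$ is finitely closed;
- (B3) $\operatorname{conv}M(y)\subseteq S(y)$ for every $y\in X$;
- (B4) $f$ has the finite solvability property on every section;
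- (B5) $D\cap\operatorname{cl}S(D)\subseteq S(D)$ for every section $D$.

Here (B3) and (B5) restate their assumptions (iii) and (v); the latter goes back to Brézis et al. (1972). Condition (B3) implies that $-f$ is pseudomonotone, and the converse holds if $M$ is convex-valued.

A convex set is *locally convex* if each of its points has a base of convex relative neighbourhoods. Sections, and convex subsets of locally convex spaces, have this property. Our only fixed point tool is the following argument of Browder (1968).

**Lemma 1** *Let $D$ be a nonempty compact convex set, $U_1,\dots,U_k$ a relatively open cover of $D$, and $z_1,\dots,z_k\in D$. Then some $x\in D$ belongs to $\operatorname{conv}\{z_j: x\in U_j\}$.*

*Proof* Take a partition of unity $\{\beta_j\}$ subordinate to the cover and apply Brouwer's theorem to $x\mapsto\sum_j\beta_j(x)z_j$ on $\operatorname{conv}\{z_1,\dots,z_k\}$. □

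## 3 Equilibrium problems

Let $C:X\rightrightarrows X$ have convex, possibly empty, values, and put

$$R(x)=\{y\in P(x): x\notin C(y)\}.$$

The two choices of interest are $C(y)=\operatorname{conv}M(y)$ and $C(y)=\{y\}$. Auxiliary data of this kind are familiar from two-function minimax inequalities (Yen 1981).

**Definition 1** The bifunction $f$ has the *radial solvability property* on a convex set $D\subseteq X$, with respect to $C$, if for every $x\in D$ and every nonempty finite set $A\subseteq R(x)\cap D$ at least one of the following holds:

- (R1) there is $z\in D$ such that the segment $[x,z]$ meets $C(a)$ for every $a\in A$;
- (R2) the sets $C(a)\cap D$, $a\in A$, are nonempty and $x$ is not in the convex hull of their union.

A special case of (R1) is

- (R0) the sets $C(a)\cap D$, $a\in A$, have a common point.

For $C=\operatorname{conv}M$, finite solvability on $D$ always gives (R0). For $C(y)=\{y\}$, the assumptions of Fan always give (R2). In Definition 1 the alternative may change with $x$ and $A$.

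The geometric core of our first theorem is the next lemma. Part (a) is close to the KKM theorem for contractible sets of Horvath (1991). Fixed point conditions involving only directions appear in Urai (2000), but we do not know an earlier version of part (b).

**Lemma 2** *Let $D$ be a nonempty compact convex set, $V_1,\dots,V_m$ a relatively open cover of $D$, and $C_1,\dots,C_m$ nonempty convex subsets of $D$ with $C_i\cap V_i=\emptyset$. Put*

$$I(x)=\{i:x\in V_i\},\qquad B=\Big\{x\in D: x\in\operatorname{conv}\bigcup_{i\in I(x)}C_i\Big\}.$$

*(a) There is $x\in B$ such that $\bigcap_{i\in I(x)}C_i=\emptyset$.*

*(b) If $D$ is locally convex, there is $x\in B$ such that no segment $[x,z]$ with $z\in D$ meets all the sets $C_i$, $i\in I(x)$.*

*Proof* We prove both parts together, assuming that the respective conclusion fails.

Give each point of $D$ a relative neighbourhood $W$ contained in some $V_i$, and choose it convex in case (b). By the Lebesgue covering lemma there is a symmetric open neighbourhood $O$ of the origin such that every set $(x+O+O)\cap D$, $x\in D$, lies in one of the sets $W$. Cover $D$ by finitely many sets $U_j=(p_j+O)\cap D$ with $p_j\in D$. Then

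$$\text{for each } x\in D,\text{ all the sets } U_j \text{ containing } x \text{ lie in one and the same } W. \tag{1}$$

In particular $I_j=\{i:U_j\subseteq V_i\}$ is nonempty. Moreover $I_j\subseteq I(x)$ for every $x\in U_j$.

We now select points $z_j\in\bigcup_{i\in I_j}C_i$. If $U_j\cap B=\emptyset$, any choice will do. Otherwise fix $x_j\in U_j\cap B$. In case (a), take $z_j\in\bigcap_{i\in I_j}C_i$. In case (b), some segment issuing from $x_j$ meets every $C_i$ with $i\in I_j$; choose one point of the segment in each of these sets, and let $z_j$ be the chosen point farthest from $x_j$. In both cases, for each $i\in I_j$ there is $t_{ij}\in(0,1]$ such that

$$c_{ij}=(1-t_{ij})x_j+t_{ij}z_j\in C_i .$$

The number $t_{ij}$ is positive because $x_j\in V_i$, and in case (a) we take $t_{ij}=1$.

By Lemma 1 there is a convex combination $x=\sum_{j\in J}\beta_jz_j$ with $x\in U_j$ for all $j\in J$. Since $I_j\subseteq I(x)$ for these indices, we have $x\in B$. Hence every $U_j$ with $j\in J$ meets $B$, and the points $x_j$ are defined. By (1) there are $W$ and $i$ such that $U_j\subseteq W\subseteq V_i$ for all $j\in J$. Thus $i\in I_j$ for all $j\in J$. Put $\mu_j=\beta_j/t_{ij}\ge\beta_j$ and $\mu=\sum_{j\in J}\mu_j$. Then

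$$\sum_{j\in J}\frac{\mu_j}{\mu}\,c_{ij}=\frac1\mu\,x+\sum_{j\in J}\frac{\mu_j-\beta_j}{\mu}\,x_j .$$

The left-hand side belongs to $C_i$. In case (a) the right-hand side equals $x$, and in case (b) it is a convex combination of points of the convex set $W$. In either case it belongs to $V_i$, which contradicts $C_i\cap V_i=\emptyset$. □

We can now state our main result. Assumptions (i) and (iii) are transfer conditions in the spirit of Tian (1992). Closures are taken in $X$.

**Theorem 3** *Let $C:X\rightrightarrows X$ be convex-valued. Let $\mathcal D$ be a family of nonempty compact convex subsets of $X$, directed by inclusion, whose union is $X$. Assume that*

- *(i) if $x\in D\in\mathcal D$ and $P(x)\cap D\ne\emptyset$, there is $a\in D$ such that $a\in R(x')$ for all $x'$ in a neighbourhood of $x$ in $D$;*
- *(ii) every $D\in\mathcal D$ is locally convex, and $f$ has the radial solvability property on it with respect to $C$;*
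- *(iii) if $P(x)\neq\emptyset$, then $x\notin\operatorname{cl}S(D)$ for some $D\in\mathcal D$;*
- *(iv) $\operatorname{cl}S(D)$ is compact for some $D\in\mathcal D$.*

*Then (EP) has a solution. Moreover, assumption (ii) can be relaxed as follows:*

- *(a) if $D$ has finite dimension $n$, only sets $A$ with at most $n+1$ elements need to be tested in Definition 1;*
- *(b) $D$ need not be locally convex if Definition 1 holds on $D$ with (R0) in place of (R1).*

*Proof* Fix $D\in\mathcal D$ and suppose that $S(D)\cap D=\emptyset$. By (i) and compactness, there are nonempty relatively open sets $V_1,\dots,V_m$ covering $D$, and points $a_1,\dots,a_m\in D$, such that $a_i\in R(x)$ for all $x\in V_i$.

If $D$ has dimension $n$, its covering dimension is at most $n$. We then pass to a finite open refinement in which no point belongs to more than $n+1$ members. Each new member inherits the point $a_i$ of an old member containing it.

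The convex set $C_i=C(a_i)\cap D$ is disjoint from $V_i$, by the definition of $R$. It is nonempty, by Definition 1 applied to a point of $V_i$ and to $A=\{a_i\}$. Let $x$ be given by Lemma 2(b), and put $A=\{a_i:x\in V_i\}\subseteq R(x)\cap D$. For this pair both (R1) and (R2) fail, and $A$ has at most $n+1$ elements when $\dim D=n$. This is a contradiction. In the situation of (b), Lemma 2(a) gives instead a pair for which (R0) and (R2) fail.

Therefore all the sets $\operatorname{cl}S(D)$, $D\in\mathcal D$, are nonempty. They decrease as $D$ increases, so by (iv) they have a common point. By (iii) this point solves (EP). □

The following consequence is Theorem 3 of BCG with (B2) removed and (B4) weakened in two ways.

**Corollary 4** *Let $X$ be compact and let $f$ satisfy (B1), (B3) and (B5). Assume that, for every section $D$, every $x\in D$ and every $A\subseteq P(x)\cap D$ with at most $\dim D+1$ elements, there is $z\in D$ such that*

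$$\forall a\in A\quad\exists y\in[x,z]:\quad f(a,y)\le0 .$$

*Then (EP) has a solution.*

*Proof* Apply Theorem 3 with $C=\operatorname{conv}M$ and with $\mathcal D$ the family of all sections. By (B3) we have $R=P$, so (i) follows from (B1). The displayed condition gives (ii) in the form (a). If $y\in P(x)$ and $D$ is a section containing $x$ and $y$, then $x\notin S(D)$, and (B5) gives $x\notin\operatorname{cl}S(D)$. This is (iii). Finally, (iv) holds because $X$ is compact. □

When the sets $S(y)$ are closed, sections are not needed. The pseudomonotonicity of $-f$ can then be reduced to one inequality at each point, provided that $M$ has closed convex values.

**Corollary 5** *Let $X$ be compact and let every $S(y)$ be closed. Assume that*

- *(i) either (B3) holds, or $M$ has closed convex values and for each $x$ with $P(x)\ne\emptyset$ there is $y\in X$ such that $f(x,y)<0<f(y,x)$;*
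- *(ii) either $f$ has the finite solvability property on $X$, or $X$ is locally convex and $f$ has the radial solvability property on $X$ with respect to $\operatorname{conv}M$.*

*Then (EP) has a solution.*

*Proof* Take $\mathcal D=\{X\}$ and $C=\operatorname{conv}M$. Under either alternative in (i), the sets $\{x:y\in R(x)\}=X\setminus(S(y)\cup C(y))$ are open and cover the points which do not solve (EP). The set $S(X)$ is closed, hence compact. Theorem 3 applies, in the form (b) under the first alternative in (ii). □

**Remark 1** Corollary 5 contains Theorem 5 of BCG, and shows that the local convexity of the space and the closedness of the sets $M(x)$ assumed there are superfluous. Their coercive Theorem 6 follows from Theorem 3 with $C=M$ and with $\mathcal D$ the family of compact convex subsets of $X$ containing their set $C_0$. Indeed, their coercivity condition places $S(C_0)$ in a compact set.

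Next, let $X$ be compact, let the sets $S(y)$ be closed, and assume that $x\notin\operatorname{conv}P(x)$ for all $x$. With $C(y)=\{y\}$ and $\mathcal D=\{X\}$ we have $R=P$, and (R2) always holds. Thus Theorem 3 contains Fan's theorem and the compact case of Theorem 2.3 in Nasri and Sosa (2011).

The next example shows that the gain is already visible for a polynomial in two variables.

**Example 1** On $X=[0,1]$ let $f(x,y)=(y-x)^2(2y-x^2)(2y-3x)$. Then

$$M(x)=X\cap[x^2/2,\,3x/2],\qquad P(x)=\big(X\cap(x^2/2,\,3x/2)\big)\setminus\{x\}.$$

If $x>0$, every $y\in(x^2/2,2x/3)$ satisfies $f(x,y)<0<f(y,x)$. If $a\in P(x)$, then $a^2/2\le a/2<x$, so the segment from $x$ to $0$ meets $M(a)$. Corollary 5 applies, and the unique solution is $0$.

On the other hand, $1/7$ and $2/3$ belong to $P(1/2)$, while $M(1/7)=[1/98,3/14]$ and $M(2/3)=[2/9,1]$ are disjoint. Hence both the finite solvability and the finite intersection properties fail. Fan's condition fails because $1/2\in\operatorname{conv}P(1/2)$. The numbers $f(1/2,2/3)$ and $f(2/3,1/2)$ are both negative, so $-f$ is not pseudomonotone. Since $f(0,1)=4$ and $f(1,0)=3$, $f$ is not quasimonotone.

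The number $n+1$ in Theorem 3(a) cannot be lowered when $n\ge2$.

**Example 2** Let $X\subseteq\mathbb R^n$, $n\ge2$, be a simplex with vertices $v_0,\dots,v_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$, indexed modulo $n+1$. Put $\varphi(x,v_i)=\lambda_{i-1}(x)$, and $\varphi(x,y)=0$ if $y$ is not a vertex. Let

$$f(x,y)=\varphi(y,x)-\varphi(x,y).$$

By antisymmetry $S(y)=M(y)$. If $y$ is not a vertex, this set is $X$. Moreover $f(v_i,v_{i+1})=-1$, and $f(v_i,x)=\lambda_{i-1}(x)$ for $x\ne v_{i+1}$. Since $\lambda_{i-1}(v_{i+1})=0$, the set $M(v_i)$ is the facet $\{\lambda_{i-1}=0\}$.

Thus (B1), (B2), (B3) and (B5) hold, and any $n$ of the sets $M(y)$ have a common point. Yet (EP) has no solution, because the $n+1$ facets have empty intersection.

Theorem 3 still needs the limit condition (iii). Such conditions are restrictive in infinite dimension, where compactness usually refers to a weak topology. We now show that they can be dispensed with for an important class of bifunctions.

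We call a real function on $X$ *pseudoaffine* if its restriction to every segment is either constant or strictly monotone. Affine functions are examples, and so are quotients of affine functions with positive denominator.

**Theorem 6** *Let $X$ be compact and assume that*

- *(i) $f(x,x)=0$ for all $x\in X$, and every $f(\cdot,y)$ is continuous on each segment of $X$;*
- *(ii) every $f(x,\cdot)$ is continuous and pseudoaffine;*
- *(iii) for each $x\in X$, at least one of the sets $P(x)$ and $N(x)$ is consistent.*

*Then (EP) has a solution.*

Condition (iii) follows from finite solvability on $X$, and so from (B4). It also follows from quasimonotonicity. None of (B1), (B3) and (B5) is assumed. The first step of the proof produces local Minty solutions, an idea of Aussel and Hadjisavvas (2004). The last step is a connectedness argument of the type used for minimax theorems since Sion (1958).

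*Proof* By (ii), the sets $P(x)$ and $N(x)$ are open and convex, and their complements in $X$ are closed and convex. In particular, consistent sets have Minty points. Pseudoaffinity also gives

$$y\in P(x),\quad f(x,a)\le0\quad\Longrightarrow\quad(a,y]\subseteq P(x). \tag{2}$$

Furthermore,

$$y\in P(x)\quad\Longrightarrow\quad x\in N(u)\ \text{ for all } u\in(x,y) \text{ close to } x. \tag{3}$$

Indeed, (i) gives $f(u,y)<0=f(u,u)$ for such $u$. So $f(u,\cdot)$ is strictly decreasing from $x$ to $y$, and $f(u,x)>0$. Since $-f$ also satisfies (i) and (ii), statements (2) and (3) remain true with all signs reversed, that is, with $P$ and $N$ interchanged. From (3) we obtain, for every convex set $Y\subseteq X$,

$$x\in Y \text{ is a Minty point of } Y\quad\Longrightarrow\quad P(x)\cap Y=\emptyset. \tag{4}$$

Suppose from now on that $P(x)\ne\emptyset$ for every $x\in X$.

*Step 1: some $w\in X$ belongs to no open consistent set.* Otherwise finitely many open consistent sets $U_j$, with Minty points $z_j$, cover $X$. Lemma 1 gives $x\in\operatorname{conv}\{z_j:x\in U_j\}$. Let $U$ be the intersection of the sets $U_j$ containing $x$. For each $a\in U$, the convex set $M(a)$ contains the corresponding points $z_j$, and hence it contains $x$. As $U$ is a neighbourhood of $x$ and $P(x)\ne\emptyset$, this contradicts (3).

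*Step 2: both $P(w)$ and $N(w)$ are consistent.* Let $A\subseteq P(w)$ be finite and nonempty, and fix $y\in A$. For $u\in(w,y)$ close to $w$ we have $A\subseteq P(u)$ by (i), and $w\in N(u)$ by (3). The open set $N(u)$ is not consistent, by the choice of $w$. So $P(u)$ is consistent by (iii), and therefore $A$ is. Interchanging $P$ and $N$ proves the assertion for $N(w)$.

*Step 3: two Minty points on the zero level of $f(w,\cdot)$.* Put

$$X_-=M(w),\qquad X_+=X\setminus P(w),\qquad H=X_-\cap X_+ .$$

These sets are closed and convex, and they contain $w$. Let $p$ be a Minty point of the nonempty set $P(w)$. By (2) and the continuity of $f(\cdot,p)$ on segments, $p$ is a Minty point of $X_-$. In particular $f(w,p)\le0$, that is, $p\in X_-$. Now (4) gives

$$\emptyset\ne P(p)\subseteq N(w). \tag{5}$$

Thus $N(w)$ is nonempty as well. By the reversed form of (2), a Minty point $q$ of $N(w)$ is a Minty point of $X_+$. Again $f(w,q)\le0$, so $q\in X_-$.

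From (2) and (5) we get $M(p)\subseteq\operatorname{cl}P(p)\subseteq X_+$. Since $p\in M(p)$, it follows that $p\in X_+$. Hence $f(p,q)\le0$, that is, $q\in M(p)\subseteq X_+$. Therefore $p,q\in H$, and (4) with $Y=X_+$ gives

$$\emptyset\ne P(q)\subseteq P(w). \tag{6}$$

*Step 4: conclusion.* Both $p$ and $q$ are Minty points of $H$. Since $M$ is convex-valued, so is every $z\in[p,q]\subseteq H$. By (4), the nonempty convex set $P(z)$ misses $H$. It is therefore contained in exactly one of the disjoint open sets $P(w)$ and $N(w)$. Consequently the sets

$$\{z\in[p,q]:P(z)\cap P(w)\ne\emptyset\}\quad\text{and}\quad\{z\in[p,q]:P(z)\cap N(w)\ne\emptyset\}$$

are disjoint and cover $[p,q]$. They are open in $[p,q]$ by (i). The first contains $q$ by (6), and the second contains $p$ by (5). This contradicts the connectedness of the segment. □

Assumption (ii) cannot be replaced by the convexity and lower semicontinuity of $f(x,\cdot)$, even if $f$ has the finite solvability property and $-f$ is pseudomonotone.

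**Example 3** Let $X=\{x\in\ell^1:x\ge0,\ \|x\|_1\le1\}$, which is compact in the weak\* topology $\sigma(\ell^1,c_0)$. The linear functional $m(x)=\sum_{n\ge1}(1-2^{-n})x_n$ has norm one and maps $X$ onto $[0,1)$. Define $\gamma:[0,1)\to X$ by $\gamma(0)=0$, $\gamma(1-2^{-n})=e_n$ and affine interpolation, so that $m(\gamma(s))=s$. Given $x\in X$, put

$$s=m(x),\qquad\delta=\tfrac{1-s}2,\qquad c=\gamma(s+\delta/2),\qquad K(x)=\operatorname{conv}\big(\{x\}\cup\gamma([s,s+\delta])\big),$$

$$f(x,y)=\min\big\{\|y-(1-\lambda)k-\lambda c\|_1-\lambda\delta/2:\ k\in K(x),\ \lambda\in[0,1]\big\}.$$

The pairs $((1-\lambda)k+\lambda c,\lambda)$ form a polytope, so $f(x,\cdot)$ is convex and weak\* lower semicontinuous. This polytope depends norm continuously on $x$ in the Hausdorff metric. Hence $f$ is norm continuous, and in particular continuous on segments.

Clearly $f(x,\cdot)\le0$ on $K(x)$. Also $f(x,c)<0$, so (EP) has no solution. Since $m((1-\lambda)k+\lambda c)$ lies in $[s+\lambda\delta/2,\,s+\delta-\lambda\delta/2]$, we have

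$$f(x,y)\ge\max\{s-m(y),\ m(y)-s-\delta\}.$$

It follows that $f(x,x)=0$, and that every $a\in P(x)$ satisfies $s<m(a)<s+\delta$. For such $a$ the same estimate gives $f(a,x)\ge m(a)-s>0$, so $-f$ is pseudomonotone. Finally, $s+\delta\in[m(a),(1+m(a))/2]$, and hence $\gamma(s+\delta)\in K(a)$. Thus $\gamma(s+\delta)$ is a Minty point of $P(x)$, and $f$ has the finite solvability property.

## 4 Variational inequalities

Let $E$ be a real normed space, $X\subseteq E$ a nonempty weakly compact convex set, and $F:X\to E^*$. The variational inequality

$$\text{find } x_0\in X \text{ such that }\langle F(x_0),y-x_0\rangle\ge0\quad\forall y\in X \tag{VI}$$

is problem (EP) for $f(x,y)=\langle F(x),y-x\rangle$. We transfer to $F$ the terminology introduced for $f$. The sets $P(x)$ and $N(x)$ are now the parts of $X$ strictly on either side of the hyperplane through $x$ defined by $F(x)$; both are empty if $F(x)=0$. The operator is *hemicontinuous* if its restriction to each segment is weak\* continuous.

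**Theorem 7** *Let $F$ be hemicontinuous, and suppose that for each $x\in X$ at least one of $P(x)$ and $N(x)$ is consistent. Then (VI) has a solution. In particular, (VI) is solvable for every hemicontinuous operator with the finite solvability property on $X$.*

*Proof* Give $E$ the weak topology. Each $f(x,\cdot)$ is continuous and affine, and it vanishes at $x$. For $x_t=x+t(x'-x)$, the function

$$t\mapsto f(x_t,y)=\langle F(x_t),y-x\rangle-t\langle F(x_t),x'-x\rangle$$

is continuous. Theorem 6 applies. □

For single-valued hemicontinuous operators on weakly compact convex sets, Theorem 7 contains the existence results of Aussel and Hadjisavvas (2004) under quasimonotonicity and of Cotrina and Svensson (2021) under the finite intersection property. Those papers also allow set-valued operators and weaker sign continuity assumptions, which we do not cover. The next example lies outside both of their hypotheses, and outside the theory of pseudomonotone operators in the sense of Brézis (1968).

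**Example 4** Let $E=\mathbb R\times\ell^2$ and $X=[-1,1]\times\{u\in\ell^2:\|u\|\le1\}$. With $h(t)=t(2t-1)$, define the norm continuous operator

$$F(t,u)=\big(h(t),\ |t\,h(t)|\,(1-\|u\|)\,u\big).$$

For $x=(t,u)$ and $y=(s,v)$ we have

$$f(x,y)=h(t)(s-t)+|t\,h(t)|(1-\|u\|)\langle u,v-u\rangle,$$

and the last term has absolute value at most $|t\,h(t)|$. If $h(t)=0$, both $P(x)$ and $N(x)$ are empty. Otherwise, let $\varepsilon$ be the sign of $t\,h(t)$. The above estimate shows that $\varepsilon f(x,y)>0$ implies $st>0$. Now $(1/2,0)$ is a Minty point of $X\cap\{s>0\}$, and $(-1,0)$ is a Minty point of $X\cap\{s<0\}$. Hence Theorem 7 applies.

The points $a=(1/4,0)$ and $b=(-1/4,0)$ belong to $P((1,0))$, while $M(a)=X\cap\{s\ge1/4\}$ and $M(b)=X\cap\{s\le-1/4\}$. So finite solvability, (B4) and the finite intersection property fail. Since $f(a,b)>0$ and $f(b,a)>0$, quasimonotonicity fails too.

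For $x=(-1,e_1/2)$ and $y=(-1,0)$ we have $f(x,y)=-3/8$ and $f(y,x)=0$, which violates (B3). Finally, the points $x_n=(-1,(e_1+\sqrt3\,e_n)/2)$, $n\ge2$, solve (VI) and converge weakly to $x$, which is not a solution. Thus (B5) fails and $S(y)$ is not weakly closed. As $\langle F(x_n),x_n-x\rangle=0$, the operator is not pseudomonotone in the sense of Brézis.

We end by comparing finite solvability with the existence of a solution of the Minty variational inequality, that is, of a Minty point of $X$. Following Hadjisavvas and Schaible (1996), call $c\in X$ an *inner point* if every element of $E^*$ which attains its minimum over $X$ at $c$ is constant on $X$. Interior points are inner points, and so are relative interior points of finite dimensional sets.

**Theorem 8** *Suppose that $X$ has an inner point, that $F$ is weak\* continuous on every section, and that none of the functionals $F(x)$, $x\in X$, is constant on $X$. Then $F$ has the finite solvability property on $X$ if and only if $X$ has a Minty point.*

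*Proof* A Minty point of $X$ is a Minty point of every $P(x)$, so only the necessity needs proof. Let $A\subseteq X$ be a finite set containing an inner point $c$. By the theorem of Hartman and Stampacchia (1966), the variational inequality of a continuous operator on a finite dimensional compact convex set has a solution. Applied to $-F$ on $\operatorname{conv}A$, it gives a point $x$ with $A\subseteq M(x)$.

If $P(x)$ were empty, then $\langle F(x),c-x\rangle=0$, and $F(x)$ would attain its minimum over $X$ at $c$. It would then be constant on $X$, which is excluded. So $P(x)$ is nonempty and consistent. By (2) and hemicontinuity, a Minty point of $P(x)$ is a Minty point of $M(x)$, and hence of $A$. Thus $X$ is consistent, and weak compactness gives a Minty point of $X$. □

The assumption on the functionals $F(x)$ is needed. The operator $F(t)=-t$ on $[-1,1]$ has the finite solvability property, but $[-1,1]$ has no Minty point.

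## 5 Conclusions

In the main theorem of BCG, closedness in the second variable is unnecessary. Finite solvability can be replaced by a transversality condition on at most $n+1$ sets at a time, where $n$ is the dimension of the section. For bifunctions on a compact convex set which satisfy assumptions (i) and (ii) of Theorem 6, consistency on one side of each zero level is sufficient by itself. This applies to single-valued hemicontinuous operators on weakly compact convex sets.

Two questions remain open. We do not know whether Lemma 2(b) holds without local convexity, or whether Theorem 7 extends to set-valued operators.
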